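# Interval Selection with Binary Predictions: The Optimal Performance of 1-Consistent Algorithms at Every Error Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online selection of unit-weight intervals that arrive in any order, when acceptances are revocable and each interval carries one bit predicting whether it belongs to an optimal solution. Karavasilis [9] gave a deterministic algorithm with performance $OPT-\eta$, where $\eta$ is the prediction error. Its robustness is $2k+1$ for $k$ distinct lengths, and so is unbounded on general instances.

We determine what randomized 1-consistent algorithms can achieve in this model against an oblivious adversary. We give an algorithm that makes one random choice among three solutions and satisfies

$$
\mathbb E[ALG]\ \ge\ \max\Big\{\,OPT-\eta,\ \ \frac{2\,OPT-\eta}{3},\ \ \frac{OPT}{5}\,\Big\}.
$$

The first bound holds on every execution. No 1-consistent algorithm has a better guarantee at any value of $\eta/OPT$. In particular, the optimal robustness of a 1-consistent algorithm is exactly 5. At the other end of the trade-off, we show that a 2-robust algorithm cannot be better than 2-consistent.

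## 1 Introduction

In *interval selection*, intervals on the real line arrive one at a time, and we want to keep as many pairwise disjoint intervals as possible. We consider *any-order* arrivals with *revocable acceptances*: an accepted interval may be discarded later, but an interval that has been rejected or discarded is lost. Without revoking, even randomized algorithms have a competitive ratio linear in the input size [3]. With revoking, the optimal deterministic ratio is $2k$, where $k$ is the number of distinct lengths [4].

Algorithms with predictions [10, 11] aim to be optimal when the predictions are right, to degrade gradually with the error, and to stay competitive however wrong the predictions are. Karavasilis [9] pursued these goals for interval selection with one predicted bit per interval. His algorithm `Revoke-Unit` achieves $\max\{OPT-\eta,\ OPT/(2k+1)\}$. The first term vanishes once the error reaches $OPT$, and the second vanishes as $k$ grows. This leaves two questions. Can an algorithm be exactly optimal under accurate predictions and also constant-competitive under arbitrary ones? If so, how well can it do at each level of error?

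By the $2k$ lower bound, such an algorithm must be randomized. Choosing at random between following and ignoring the predictions does not work, because the branch that ignores them destroys 1-consistency.

We answer both questions for unit weights. Let

$$
g(\rho)=\begin{cases}1-\rho, & 0\le\rho\le 1/2,\\ (2-\rho)/3, & 1/2\le\rho\le 7/5,\\ 1/5, & \rho\ge 7/5.\end{cases}
$$

**Theorem 1.1.** *Consider unit weights, revocable acceptances and an oblivious adversary. There is a 1-consistent randomized algorithm such that, for every $\rho\ge0$, we have $\mathbb E[ALG]\ge g(\rho)\cdot OPT$ on all instances with $\eta\le\rho\cdot OPT$. For no $\rho$ does any 1-consistent randomized algorithm achieve a factor larger than $g(\rho)$.*

One algorithm, which does not know $\rho$, is thus optimal at all error levels. We also prove that the constant 5 is stable: robustness bounded away from 5 requires consistency bounded away from 1. Finally, robustness close to 2 forces consistency close to 2. We do not determine the exact consistency–robustness curve between these two ends.

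**Related work.** Table 1 lists the relevant guarantees. Without predictions, Adler and Azar [1] gave a 16-competitive randomized algorithm. Emek, Halldórsson and Rosén [7] obtained ratio 6, the best published bound that we know of.

*Table 1: Unit weights with revoking.*

| Algorithm | Randomized | Performance with error $\eta$ | Robustness |
|---|---|---|---|
| Borodin and Karavasilis [4] | no | no predictions | $2k$ |
| Emek et al. [7] | yes | no predictions | $6$ |
| `Revoke-Unit` [9] | no | $OPT-\eta$ | $2k+1$ |
| `Anchor-Hedge` (this paper) | yes | $\max\{OPT-\eta,\ (2\,OPT-\eta)/3\}$ | $5$ |

Boyar et al. [5] study irrevocable decisions with a prediction of the entire input, and Antoniadis et al. [2] study irrevocable decisions with length-proportional weights. Han [8] works in the model of [9] with proportional weights, where 1-consistency is incompatible with bounded robustness.

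We build on several earlier ideas. Our subroutine in Section 3 is a modification of the window partition of Cabello and Pérez-Lantero [6]. Coloring the stored intervals and following a random color is the approach of [1, 7]. Protecting a predicted interval from later predictions resembles the marking rule of [9]. The stacks in our lower bounds are of the kind used in [3, 7].

*Structure of the paper.* Section 2 defines the model. Section 3 develops the subroutine, which ignores predictions. Section 4 presents the algorithm and its three guarantees, and Section 5 proves the negative results.

## 2 Problem Setting, Definitions and Discussion

An instance is a finite nonempty sequence of intervals $I=[s(I),f(I))$. Two intervals *meet* if they share a point. An algorithm maintains a set of pairwise disjoint intervals. It can add an interval only when that interval arrives, and it can discard one at any time. The instance is fixed independently of the algorithm's random choices, and its length is unknown.

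We write $ALG$ for the size of the final solution, and $OPT$ both for a fixed optimal solution and for its size. Members of $OPT$ are called *optimal intervals*. A *segment* is a half-open piece of the line, possibly empty or unbounded, that need not belong to the input.

**Predictions.** Each interval arrives with a bit $Prd(I)$. It is *positive* if $Prd(I)=1$ and *negative* otherwise. The predictions are *accurate* if the positive intervals form an optimal solution. An algorithm is *$\gamma$-consistent* if $\mathbb E[ALG]\ge OPT/\gamma$ whenever the predictions are accurate. It is *$\zeta$-robust* if $\mathbb E[ALG]\ge OPT/\zeta$ always.

**Error.** We use the measure of [9]. Let $\deg(I)$ be the number of optimal intervals that meet $I$. Then $\eta=\eta_0+\eta_1$, where

$$
\eta_0=|\{O\in OPT: Prd(O)=0\}|,\qquad \eta_1=\sum_{I\text{ positive}}(\deg(I)-1).
$$

Let $m=OPT-\eta_0$ be the number of positive optimal intervals. Our guarantees hold whichever optimal solution is fixed. In the instances showing that they are tight, the optimal solution is unique.

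**Observation 2.1.** *Any $q$ pairwise disjoint input intervals together meet at least $q$ optimal intervals.*

Otherwise, exchanging them for the optimal intervals they meet would enlarge $OPT$. In particular, $\deg(I)\ge1$ for every input interval $I$.

At a given time, a segment is *thin* if it does not contain two disjoint intervals that have arrived, counting the current one. By Observation 2.1, a segment that meets only one optimal interval is thin at all times.

## 3 Two Solutions Without Predictions

The deterministic subroutine `Windows` maintains two solutions, called *colors* 1 and 2. A *token* is an interval together with a color that holds it, so an interval held by both colors carries two tokens.

A set of *cuts* divides the line into half-open *windows*. Once an interval has been fed to the subroutine, every window is of one of two kinds.

- A *double* window contains a left token and a right token, of different colors. They lie on intervals $\ell$ and $r$, possibly the same, whose intersection is the nonempty *core* $[s(r),f(\ell))$.
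- A *single* window contains one token, whose interval serves as both $\ell$ and $r$.

To *install* $I$ in a window is to make that window double, with both tokens on $I$.

**Algorithm 1: `Windows`.** Install the first interval in the window $\mathbb R$. For each later interval $I$, apply the first step that fits.

1. If no window contains $I$, reject it. Otherwise let $W$ be the window containing it.
2. If $s(I)\ge f(\ell)$, cut $W$ at $f(\ell)$. The left part becomes single and keeps only the left token. Install $I$ in the right part. If $f(I)\le s(r)$, do the mirror image, cutting at $s(r)$.
3. If $W$ is double, move the left token to $I$ if $f(I)<f(\ell)$, and move the right token to $I$ if $s(I)>s(r)$. Tokens keep their colors.
4. If $W$ is single, with its token on $T$, reject $I$ if $T\subseteq I$, and install $I$ in $W$ if $I\subsetneq T$. Otherwise give $I$ the color that $T$ lacks. The window becomes double, with the left token on the interval that ends first.

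Each color has at most one token per window, and tokens are placed only on the arriving interval. Both colors are therefore legal online solutions.

After the first interval there is always a double window, so both colors are nonempty. As soon as there is a cut, there are at least three tokens. Hence, while there are only two tokens, every interval after the first has been handled by step 3.

The property we need is that the tokens are well spread over *every* segment, including segments chosen afterwards.

**Lemma 3.1.** *Suppose at least one interval has been fed to `Windows`. Let $Q$ be a segment with $u\in\{0,1,2\}$ infinite ends that contains $z$ pairwise disjoint fed intervals. Then at least $z-1+u$ tokens lie inside $Q$.*

*Proof.* Say that $I$ *touches* a cut $p$ if $s(I)<p\le f(I)$, when $p$ was made at $f(\ell)$, or if $s(I)\le p<f(I)$, when $p$ was made at $s(r)$. Intervals that touch the same cut meet each other.

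We claim that every fed interval touches a cut or contains the core of a double window, and that the interval of every single window touches a cut. We check the four steps.

1. The interval $I$ has a cut in its interior.
2. The surviving token and all intervals containing the old core touch the new cut, and $I$ is the new core.
3. The new core is the intersection of $I$ with the old core.
4. If $T\subseteq I$, then $I$ touches the cut that $T$ touches. Otherwise $I$ contains the new core.

Now list the tokens as $T_0,\dots,T_\tau$, by window, with left tokens before right tokens. Their starting points and their end points are both nondecreasing. Each pair $T_{i-1},T_i$ either forms a double window or is separated by exactly one cut.

By the claim, we can give every fed interval $I$ an index $i\in\{1,\dots,\tau\}$ so that intervals with the same index meet, and

$$
s(I)\le s(T_i),\qquad f(I)\ge f(T_{i-1}).
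$$

The case $z=0$ of the lemma is immediate. Otherwise the $z$ disjoint intervals have distinct indices. Let $i$ be the smallest and $j$ the largest, so that $j-i\ge z-1$. By the displayed inequalities and monotonicity, $T_i,\dots,T_{j-1}$ lie in $Q$. If $Q$ is unbounded on the left, then $T_0$ also lies in $Q$. If it is unbounded on the right, so does $T_\tau$. ∎

Taking $Q=\mathbb R$ shows that following a random color is 2-competitive. For us the subroutine is a tool, and a benchmark for the cost of consistency.

## 4 Revocable Acceptances with Predictions

Algorithm `Anchor-Hedge` deterministically maintains three solutions $S_1,S_2,S_3$, and follows one of them, chosen uniformly at the start.

The first two solutions reserve space for certain positive intervals, called *anchors*, and run `Windows` both inside and outside the reserved space. The third holds positive intervals that conflict with anchors, called *hedges*, in case the anchors are wrong.

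### 4.1 The algorithm

Anchors and hedges form a rooted forest $\mathcal F$, from which nothing is ever removed. Each anchor $X$ has a *zone* $Z(X)\supseteq X$. We call $V(X)=Z(X)\setminus X$ its *vestibule*.

**Algorithm 2: `Anchor-Hedge`.** On the arrival of $I$, perform the following three steps.

**Step A: update the forest.** If $I$ is positive, let $C$ be the set of members of $\mathcal F$ that meet $I$.

- *Root rule.* If $C=\emptyset$ and $I$ is thin, then $I$ becomes a root anchor, with $Z(I)=I$.
- *Hedge rule.* If $C=\{P\}$ for an anchor $P$, then $I$ becomes a hedge and a child of $P$.
- *Anchor rule.* Suppose $C=\{J\}$ for a childless hedge $J$ with parent $P$. Let $Z=[f(P),f(I))$ if $I$ lies to the right of $P$, and $Z=[s(I),s(P))$ otherwise. If $Z$ is thin, then $I$ becomes an anchor and a child of $J$, with $Z(I)=Z$.

In all other cases the forest is unchanged.

**Step B: update the solutions.** We run several copies of `Windows`.

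- A global copy is fed every interval.
- Each anchor $X$ has a copy that is fed $X$ and all later intervals contained in $X$.
- Each vestibule $V(X)$ has a copy that is fed all intervals contained in $V(X)$ that arrive after $X$.

A token is *live* if it belongs to the copy of an anchor or a vestibule, or if it belongs to the global copy and meets no zone. For $i=1,2$, the solution $S_i$ holds the intervals that carry a live token of color $i$.

The solution $S_3$ holds every childless root, and a *representative* $\operatorname{rep}(J)$ of every hedge $J$. Initially $\operatorname{rep}(J)=J$.

**Step C: spares.** A non-root anchor $X$ is *bare* if it has no child and its zone contains exactly two live tokens. A bare anchor may own one additional accepted interval, its *spare*. The spare is discarded as soon as $X$ ceases to be bare.

Suppose that, after Step B, $I\subseteq Z(X)$ for a bare anchor $X$ without a spare. The case $I=X$ is included. Let $J$ be the parent of $X$, and let $r$ be the right token of the copy of $X$. If $X$ lies to the right of its grandparent, apply the first of these rules that fits.

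- (a) If $f(I)\le s(r)$, then $I$ becomes the spare of $X$ and joins the solution of the color of $r$.
- (b) If $s(I)\ge f(\operatorname{rep}(J))$, then $I$ becomes the spare of $X$ and joins $S_3$.
- (c) If $f(I)<f(\operatorname{rep}(J))$, then $I$ replaces $\operatorname{rep}(J)$.

If $X$ lies to the left of its grandparent, use the mirror image of these rules. This completes the algorithm, which runs in polynomial time.

Vestibules make the zones of a tree contiguous, so that few optimal intervals can be lost at zone boundaries. Spares handle the one case in which a zone would otherwise hold too little.

### 4.2 Structure of the solutions

A new member of $\mathcal F$ meets no earlier member except its parent. Thus two members meet exactly when they are parent and child. In particular, the anchors are pairwise disjoint, and so are the hedges.

Let $X$ be a non-root anchor with parent $J$ and grandparent $P$. The vestibule $V(X)$ is the segment between $P$ and $X$, so it lies in $J$. The only members of $\mathcal F$ that ever meet $J$ are $P$ and $X$, because no rule gives a hedge a second child. Hence $V(X)$ meets no member of $\mathcal F$ other than $J$.

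It follows that the zones are pairwise disjoint. Since $Z(X)$ abuts $P$, the zones of one tree form a segment, which we call a *block*. If there are $b$ roots, the blocks leave $b+1$ *gaps*, some possibly empty. An interval that meets no anchor lies inside a gap or inside a vestibule.

**Lemma 4.1.** *$S_1$, $S_2$ and $S_3$ are legal online solutions.*

*Proof.* The union of the zones only grows, so a token that is not live never becomes live. A root is childless from its arrival until it gets a child. Representatives and spares are chosen on arrival. Thus an interval enters a solution only when it arrives. It remains to check disjointness.

Live tokens of different copies lie in disjoint parts of the line. A spare chosen by rule (a) lies in $Z(X)$, where the only token of its color is $r$. While $X$ is bare, $r$ keeps its color and $s(r)$ does not decrease. So the spare remains disjoint from $r$, and $S_1,S_2$ are feasible.

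Rule (c) preserves $\operatorname{rep}(J)\subseteq J$. Indeed, $I$ starts at or after the end of the parent of $J$, and ends before the previous representative does. Hence the representatives and the childless roots are pairwise disjoint.

A spare chosen by rule (b) lies in the zone of a childless anchor $X$, and that zone meets no member of $\mathcal F$ except $X$ and $J$. The spare is disjoint from $\operatorname{rep}(J)$, which no longer changes. Spares of different anchors lie in different zones. So $S_3$ is feasible. ∎

**Lemma 4.2.** *If $X$ is bare and has no spare at the end, then $Z(X)$ contains at most two optimal intervals.*

*Proof.* The zone was thin when $X$ arrived, so it contains at most one optimal interval that arrived before $X$. We show that $X$ and all later intervals in $Z(X)$ share a point.

An anchor that ceases to be bare never becomes bare again. So $X$ has been bare and without a spare ever since it arrived. Assume that it lies to the right of its grandparent. We claim that each interval $Y\subseteq Z(X)$ arriving from $X$ on satisfies, from its arrival onward,

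$$
s(Y)\le s(r)<f(\operatorname{rep}(J))\le f(Y).
$$

For $Y=X$, this holds on arrival because $X$ meets $J$. Consider a later $Y$.

If $Y\subseteq X$, it is handled by step 3 of `Windows`. Otherwise $s(Y)<s(X)$. In both cases the new value of $s(r)$ is the maximum of its old value and $s(Y)$.

Rules (a) and (b) do not apply. So the new $s(r)$ is less than $f(Y)$, and $s(Y)$ is less than the old $f(\operatorname{rep}(J))$. By rule (c), the new $f(\operatorname{rep}(J))$ is the minimum of its old value and $f(Y)$.

The claim follows for $Y$, and it is preserved for earlier intervals. All these intervals therefore contain the point $s(r)$. ∎

From now on, all quantities refer to the end of the instance. Let there be $a$ anchors, $h$ hedges, $b$ roots and $c$ childless roots. Let $t_G$, $t_A$ and $t_V$ count the live tokens in gaps, anchors and vestibules, respectively, and put $\Sigma=|S_1|+|S_2|+|S_3|$. Then

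$$
\mathbb E[ALG]=\Sigma/3,\qquad |S_1|+|S_2|\ge t_G+t_A+t_V,\qquad |S_3|\ge h+c,\qquad t_A\ge 2a. \tag{1}
$$

Let $o_G$ be the number of optimal intervals inside gaps. If $b\ge1$, there are two unbounded gaps and $b-1$ bounded ones. If $b=0$, the only gap is $\mathbb R$. In both cases, applying Lemma 3.1 to the global copy and each gap gives

$$
o_G\le t_G+b-1. \tag{2}
$$

For $O\in OPT$, let $\operatorname{cov}(O)$ be the number of members of $\mathcal F$ that meet $O$. All members are positive, so

$$
\sum_{O\in OPT}\operatorname{cov}(O)=\sum_{I\in\mathcal F}\deg(I)\le a+h+\eta_1. \tag{3}
$$

**Lemma 4.3.** *Every positive $O\in OPT$ has $\operatorname{cov}(O)\ge1$. If $\operatorname{cov}(O)=1$, then $O$ is a childless root or meets no anchor.*

*Proof.* The interval $O$ is always thin. So on arrival it either meets a member of $\mathcal F$ or becomes a root.

Suppose $\operatorname{cov}(O)=1$. If $O\in\mathcal F$, it has neither parent nor child, so it is a childless root. If $O\notin\mathcal F$, the member that it meets was already present when $O$ arrived. That member is not an anchor, since the hedge rule would then have applied. ∎

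### 4.3 The three guarantees

**Theorem 4.4.** *Algorithm `Anchor-Hedge` achieves $ALG\ge OPT-\eta$ on every execution.*

*Proof.* Define the *excess* of $O\in OPT$ as $x(O)=\operatorname{cov}(O)-Prd(O)$. It is nonnegative by Lemma 4.3. Let $\xi$ be the total excess. By (3),

$$
OPT-\eta=m-\eta_1\le a+h-\xi. \tag{4}
$$

*The solution $S_3$.* By Observation 2.1 and Hall's theorem, we can match the anchors to distinct optimal intervals that they meet. Suppose an anchor is matched to an interval $O$ with $x(O)=0$. Then $O$ is positive and $\operatorname{cov}(O)=1$, so by Lemma 4.3 that anchor is $O$ itself and is a childless root. Hence $\xi\ge a-c$, and (4) gives $OPT-\eta\le h+c\le|S_3|$.

*The solutions $S_1$ and $S_2$.* Call a hedge *served* if it has a child whose vestibule copy has been fed an interval. Let $v$ hedges be served. Every copy that has been fed holds both colors, so $|S_1|,|S_2|\ge a+v$. By (4), it suffices to show that $h-v\le\xi$. We charge each unserved hedge $J$ to an optimal interval that meets it, so that each $O$ receives at most $x(O)$ charges.

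*Case 1: $J$ meets an optimal interval $O$ that is negative or meets an anchor.* Charge $J$ to $O$. For such an $O$, the excess is at least the number of hedges that meet $O$.

*Case 2: all optimal intervals that meet $J$ are positive and meet no anchor.* Every input interval meets some optimal interval. So $J$ neither contains an anchor nor is contained in one. It therefore overlaps exactly one end of its parent $P$, say the right end. Let $O$ be the leftmost optimal interval that meets $J$. It lies to the right of $P$.

We claim that $O$ meets a second hedge. Suppose not, so that $J$ is the only member of $\mathcal F$ that meets $O$. The segment $[f(P),s(O))$ lies in $J$. Hence $[f(P),f(O))$ meets no optimal interval except $O$, and is always thin.

Since $O$ did not become an anchor, $J$ was present when $O$ arrived and already had a child $X$. This child lies to the right of $P$ and is not contained in $J$, so it covers the right end of $J$. The interval $O$ meets $J$ but neither $P$ nor $X$, so $O\subseteq V(X)$. It arrived after $X$, so $J$ is served. This contradiction proves the claim.

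Thus $x(O)\ge1$, and we charge $J$ to $O$. The hedges are disjoint, so $O$ is not contained in $J$ and must extend past its right end. Therefore $O$ is the only optimal interval that meets $J$. By Observation 2.1, at most one hedge has this property for a given $O$. So $O$ receives just one charge in Case 2, and it receives none in Case 1. ∎

**Corollary 4.5.** *Algorithm `Anchor-Hedge` is 1-consistent.*

The next bound is stronger once the error exceeds $OPT/2$.

**Theorem 4.6.** *Algorithm `Anchor-Hedge` achieves $\mathbb E[ALG]\ge(2\,OPT-\eta+1)/3$.*

*Proof.* By Lemma 4.3, an optimal interval $O$ satisfies $1+Prd(O)\le\operatorname{cov}(O)$, unless it is a childless root or meets no anchor. In those two cases the inequality fails by at most one.

An optimal interval that meets no anchor lies in a gap or in a vestibule $V(X)$. In the latter case it arrived after $X$, since it is disjoint from $X$ and $Z(X)$ was thin when $X$ arrived. It was therefore fed to the copy of $V(X)$. By Lemma 3.1, at most $t_V$ optimal intervals lie in vestibules.

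Summing over $OPT$ and using (3) and (2), we get

$$
2m+\eta_0\ \le\ (a+h+\eta_1)+c+(t_G+b-1)+t_V.
$$

Now $2\,OPT-\eta=2m+\eta_0-\eta_1$ and $a+b\le2a\le t_A$. By (1),

$$
2\,OPT-\eta+1\ \le\ (h+c)+t_G+t_A+t_V\ \le\ \Sigma. \qquad ∎
$$

**Theorem 4.7.** *For arbitrary predictions, Algorithm `Anchor-Hedge` achieves $\mathbb E[ALG]\ge(OPT+1)/5$.*

*Proof.* For an anchor $X$, let $o(X)$ and $t(X)$ be the numbers of optimal intervals and of live tokens inside $Z(X)$.

An optimal interval that lies in no gap and in no zone has a zone endpoint in its interior. A block with $q$ zones has $q+1$ such endpoints, so there are at most $a+b$ of these intervals. Together with (2), this gives

$$
OPT+1\ \le\ t_G+\sum_{X\text{ root}}\big(o(X)+3\big)+\sum_{X\text{ non-root anchor}}\big(o(X)+1\big). \tag{5}
$$

Credit each anchor $X$ with the live tokens in its zone, its spare, and the representatives of its children. If $X$ is a childless root, also credit it with its place in $S_3$. Let $w(X)$ be the total credit. Nothing is credited twice, so $t_G+\sum_X w(X)\le\Sigma$. We show that the term of $X$ in (5) is at most $\frac53w(X)$.

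*$X$ is a root.* By thinness, at most one optimal interval inside $X$ arrived before $X$. By Lemma 3.1, there are at most $t(X)-1$ others. So $o(X)\le t(X)$. Also $w(X)\ge t(X)+1$ and $t(X)\ge2$. Hence

$$
o(X)+3\le t(X)+3\le\tfrac53\big(t(X)+1\big)\le\tfrac53w(X).
$$

*$X$ is not a root.* At most one optimal interval inside $Z(X)$ arrived before $X$, and at most one meets both $X$ and $V(X)$. All the others were fed to the copy of $X$ or of $V(X)$, so they number at most $t(X)-1$. Thus $o(X)+1\le t(X)+2$. There are three cases.

- If $t(X)\ge3$, then $o(X)+1\le t(X)+2\le\frac53t(X)\le\frac53w(X)$.
- If $t(X)=2$ and $X$ has a child or a spare, then $o(X)+1\le4$ and $w(X)\ge3$.
- Otherwise $X$ is bare and has no spare. Lemma 4.2 gives $o(X)+1\le3$, and $w(X)=2$.

In every case the bound holds. Hence $OPT+1\le\frac53\Sigma=5\,\mathbb E[ALG]$. ∎

Theorems 4.4, 4.6 and 4.7 prove the positive part of Theorem 1.1.

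## 5 Negative Results

We use random instances built from three components. They have a large integer parameter $M$.

**Stacks.** To place a *stack* in a segment $[u,u+(2M+1)d)$, present the negative intervals

$$
D_i=[u+id,\ u+(M+i)d),\qquad i=1,\dots,M.
$$

They share the *common part* $[u+Md,\ u+(M+1)d)$. Then choose one of them uniformly at random, and call it the *hidden* interval $H$. The others are *decoys*.

The algorithm holds at most one member of the stack, chosen independently of $H$. So it holds $H$, now or later, with probability at most $1/M$. The two *cells* of the stack are $[s(H)-d,s(H))$ and $[f(H),f(H)+d)$. Every decoy contains one of them.

**Frames.** Start with the single cell $[0,1)$. Repeat the following $n-1$ times: place a stack in the rightmost cell, and replace that cell by the two cells of the stack. The resulting *frame* has $n$ cells and $n-1$ hidden intervals, all pairwise disjoint. Every decoy contains a cell of the frame.

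**Traps.** To place a *trap* in a cell, first place a stack in it, with unit $d$ and hidden interval $H=[x,y)$. Then present the negative intervals $L$ and $R$ and the positive interval $P$, where

$$
L=[x-d,\,x),\qquad R=[y+\tfrac d3,\,y+d),\qquad P=[x-\tfrac d2,\,y+\tfrac{2d}3).
$$

For later use, define the segments

$$
K=[y,\,y+\tfrac d3),\qquad L'=L\setminus P,\qquad R'=R\setminus P.
$$

The interval $P$ meets $L$, $R$, $K$ and the whole stack. Every decoy of the trap contains $L$ or $K\cup R$.

**Theorem 5.1.** *Let $n_1,n_2,n_5\ge0$ be integers with $n_2+n_5\ge1$, and let $\varepsilon>0$. For every 1-consistent randomized algorithm, there is an instance with a unique optimal solution such that*

$$
OPT=n_1+2n_2+5n_5-1,\qquad \eta=n_2+7n_5-1,\qquad \mathbb E[ALG]\le n_1+n_2+n_5+\varepsilon.
$$

*If $n_5=0$, this holds for every randomized algorithm.*

*Proof.* Let $n=n_2+n_5$. The instance begins with a prefix consisting of:

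- a frame with $n$ cells;
- in each of $n_2$ cells, one positive interval equal to the cell;
- a trap in each of the other $n_5$ cells;
- $n_1$ disjoint positive intervals outside $[0,1)$.

Say that a trap *fails* if, at the end of the prefix, the algorithm holds neither its $P$ nor its $H$. Let $\varphi$ be the expected number of failed traps. We consider two endings.

*The accurate ending.* Present, as positive intervals, $L'$ and $R'$ of every trap and the common part of every stack of the frame. The input splits into the following cliques:

- each stack of the frame, with its common part;
- each of the $n_1+n_2$ positive intervals outside the traps, on its own;
- in each trap, $\{L,L'\}$, $\{R,R'\}$, and the stack with $P$.

Each clique has exactly one positive member, and these members are pairwise disjoint. So the predictions are accurate.

A solution that uses all three cliques of a trap cannot use one of its decoys, so it uses $P$ or $H$. Each failed trap therefore costs the algorithm a clique. On this ending,

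$$
\varphi\le OPT-\mathbb E[ALG]. \tag{6}
$$

Thus $\varphi=0$ if the algorithm is 1-consistent. Trivially, $\varphi=0$ also if $n_5=0$.

*The inaccurate ending.* Present $K$, as a positive interval, in every trap. Now each trap splits into the cliques $\{L\}$, $\{K\}$, $\{R\}$, and the stack with $P$.

There is exactly one solution that uses every clique. It consists of the hidden intervals of the frame, the $n_1+n_2$ positive intervals outside the traps, and $L,H,K,R$ of each trap. This gives the stated value of $OPT$.

Each hidden interval of the frame contributes 1 to the error. Each trap contributes 3 for $L,H,R$ and 3 for $P$. So $\eta=n-1+6n_5$, as stated.

To bound $ALG$, assign each decoy of the frame that is held to a cell that it contains. That cell then accounts for nothing else. A cell without a trap accounts for at most one interval. For a trap there are three possibilities.

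- If $P$ was held at the end of the prefix, only $P$ and $K$ remain available, and the trap accounts for at most one interval.
- If $H$ was held, which has probability at most $1/M$, the trap accounts for at most four.
- If the trap failed, it accounts for at most three.

Adding the hidden intervals of the frame, we get

$$
\mathbb E[ALG]\le n_1+n+2\varphi+4n/M. \tag{7}
$$

Take $M\ge4n/\varepsilon$. The values of $OPT$ and $\eta$ do not depend on the choice of hidden intervals, so some fixed choice gives the required instance. ∎

Setting $n_5=0$, $n_1=0$, or $n_1=n_2=0$ matches Theorem 4.4, 4.6, or 4.7, respectively, up to $\varepsilon$. So even the additive terms in those theorems cannot be improved. The first setting also shows that $OPT-\eta$ remains tight for small errors under both revoking and randomization, whether or not the algorithm is 1-consistent.

**Corollary 5.2.** *For every $\rho\ge0$, no 1-consistent algorithm guarantees $\mathbb E[ALG]\ge g'\cdot OPT$ with $g'>g(\rho)$ on all instances with $\eta\le\rho\cdot OPT$.*

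*Proof.* The case $\rho=0$ is trivial. In Theorem 5.1, let the instance grow with fixed proportions $n_1:n_2:n_5$.

With $n_5=0$, the limit $\rho'$ of $\eta/OPT$ can be any rational number in $(0,1/2]$, and the bound on $\mathbb E[ALG]/OPT$ tends to $1-\rho'$. With $n_1=0$, the limit can be any rational number in $[1/2,7/5]$, and the bound tends to $(2-\rho')/3$.

Now let $\rho'$ approach $\min\{\rho,7/5\}$ from below, and use the continuity of $g$. ∎

This completes the proof of Theorem 1.1. The same construction shows that the constant 5 is not an artifact of requiring consistency exactly 1.

**Corollary 5.3.** *Every $\gamma$-consistent and $\zeta$-robust randomized algorithm satisfies $5/\zeta+8/\gamma\le9$. This holds even if both guarantees allow an additive constant.*

*Proof.* Take $n_1=n_2=0$. The accurate ending has $OPT=4n-1$, so (6) gives $\varphi\le4n(1-1/\gamma)+O(1)$. By (7),

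$$
(5n-1)/\zeta\le n+8n(1-1/\gamma)+4n/M+O(1).
$$

Divide by $n$, and let $n$ and $M$ tend to infinity. ∎

We finally turn to the other end of the trade-off. Nesting the traps shows that predictions cannot improve the consistency of an algorithm that retains the ratio 2 of Section 3.

**Theorem 5.4.** *For every integer $T\ge1$, every $\gamma$-consistent and $\zeta$-robust randomized algorithm satisfies*

$$
\frac1\gamma\ \le\ \frac12+2^{-T-1}+T\Big(\frac12-\frac1\zeta\Big).
$$

*In particular, $\zeta=2$ implies $\gamma\ge2$.*

*Proof.* Put $\varepsilon=1/2-1/\zeta$. Present a frame with $n$ cells, and call them the cells of level 1. In round $t=1,\dots,T$, place a trap in each cell of level $t$. The segments $L'$ and $R'$ of these traps are the cells of level $t+1$. There are $N_t=2^{t-1}n$ cells of level $t$.

Let $x_t$ be the expected number of intervals $P$ of round $t$ that are held at the end of that round. Put $X_t=x_1+\dots+x_t$ and $X_0=0$.

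Suppose the input stops after round $t$. All hidden intervals, together with the intervals $L$ and $R$ of round $t$, are pairwise disjoint. So $OPT\ge4N_t-1$.

In expectation, the algorithm holds at most $2N_t/M$ hidden intervals and at most $X_t$ positive intervals. Every other interval either contains a cell of level $t$, or belongs to a trap of round $t$ and contains its $L'$ or its $R'$. A cell of level $t$ accounts for at most two such intervals in the solution, and for none if its $P$ is held. Robustness therefore gives

$$
\Big(\frac12-\varepsilon\Big)(4N_t-1)\ \le\ \frac{2N_t}M+X_t+2(N_t-x_t).
$$

With $\delta=2/M+1/n$, this implies $x_t\le X_{t-1}+(4\varepsilon+\delta)N_t$. Hence $X_t\le2X_{t-1}+(4\varepsilon+\delta)N_t$. Since $N_t$ doubles in each round, induction gives

$$
X_T\le T(4\varepsilon+\delta)N_T.
$$

After round $T$, present as positive intervals all cells of level $T+1$ and the common part of every stack of the frame. There are now $4N_T-1$ positive intervals, and they are pairwise disjoint.

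They form an optimal solution, because the input splits into one clique for each of them. Indeed, put each stack with its $P$ or its common part, and put each $L$ and each $R$ with a cell of level $T+1$ that it contains.

The algorithm ends with at most $n-1$ common parts. In expectation, it holds at most $X_T$ intervals $P$ and at most $2N_T/M$ hidden intervals. Every other interval contains one of the $2N_T$ cells of level $T+1$. Consistency gives

$$
\frac{4N_T-1}\gamma\ \le\ n+X_T+\frac{2N_T}M+2N_T.
$$

Divide by $4N_T$, and let $n$ and $M$ tend to infinity. For the last statement of the theorem, let $T\to\infty$. ∎

In conclusion, $(\gamma,\zeta)=(1,5)$ and $(2,2)$ are the two extreme points of the randomized consistency–robustness trade-off for unit weights. Running `Anchor-Hedge` with probability $p$, and a random color of `Windows` otherwise, achieves $1/\gamma=(1+p)/2$ and $1/\zeta=1/2-3p/10$. Corollary 5.3 and Theorem 5.4 limit how far this can be improved, but the exact curve between the two extreme points remains open.
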